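# The Capacity of Evidential Learning for Symmetric Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Evidential learning is the soft competitive learning rule implemented by discrimination networks. It was proposed for finding cluster centers. We ask how many centers it can find, and answer this for centrally symmetric data in general position in $\mathbb R^d$. $(E_1)$ Whatever the number $n$ of units, an equilibrium of the averaged dynamics has at most $2d$ distinct models apart from their mean, and this bound is sharp. $(E_2)$ For large $n$, a stable equilibrium at which the dynamics is smooth to first order has at most four distinct models. $(E_3)$ For Gaussian and other elliptical data, every solution starting in an explicit invariant region converges. Almost every such solution ends with exactly two distinct models, unless $n$ is odd and the two largest eigenvalues of the covariance satisfy $\lambda_2/\lambda_1>1-1/n$, in which case it ends with exactly three. $(E_4)$ For every odd $n\ge3$ there are planar data for which almost no solution in the invariant region converges. There are also finite data sets on which the algorithm itself, from an open set of initial states and with small learning rates, fails to converge with high probability.

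**Keywords:** competitive learning, discrimination networks, dynamical systems, evidential learning, interlacing, principal components.

## 1 Introduction

In simple competitive learning each input attracts only the model of the winning unit. With Euclidean winners this is stochastic gradient descent on the quantization error, Bottou & Bengio (1995). Jain & Wysotzki (2004) introduced *discrimination networks*, which estimate how far the activation of a unit exceeds the average, and used this *evidence* to define *evidential learning*. Every unit above average moves its model toward the input, in proportion to its evidence. The same output is known as the triangle activation, Coates, Lee, & Ng (2011). Miconi (2021) reports that it is useful for the responses of deep Hebbian networks, but that it performs worse than winner-take-all selection when it also drives plasticity.

Related rules for a single unit are well understood. A normalized linear Hebbian unit finds the first principal component, Oja (1982). Brito & Gerstner (2016) observe that an even Hebbian nonlinearity contributes nothing on symmetric data, so that a rectifier with threshold zero acts linearly there. In evidential learning, however, the threshold is the average activation. It couples all units and pushes their models apart.

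Jain & Wysotzki run the rule until the models stop changing and return them as cluster centers. We know of no analysis of whether the models settle, or of how many remain distinct. The aim of this paper is to answer both questions for centrally symmetric data in general position. We establish four properties: $(E_1)$ *bounded capacity*, $(E_2)$ *merging*, $(E_3)$ a *parity law* for elliptical data, and $(E_4)$ *failure of convergence*. For example, on almost every symmetric finite data set in the plane, an equilibrium has at most four centers, even if the set consists of a hundred well separated clusters.

Our approach is as follows. At an equilibrium each center solves a secular equation in a norm determined by the data. For the Euclidean norm this equation is classical. It is algebraic of degree $2d$, Forsythe & Golub (1965), and the associated local extrema are studied in Martínez (1994). For an arbitrary norm there is no degree to count. We show that the balance of the models around their mean forces an interlacing of eigenvalues, similar to that for symmetric rank-one updates in Golub (1973), although our updates are not symmetric. This gives $(E_1)$ and $(E_2)$.

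For elliptical data the rule increases the scatter of the models, and $(E_3)$ follows from a classification of the second-order critical points. The three-point states that appear resemble the *cyclops states* found by Munyayev et al. (2023) in repulsive Kuramoto networks of odd size. Property $(E_4)$ arises when the covariance and the norm have different axes.

Section 2 introduces the averaged dynamics. Section 3 derives $(E_1)$ and $(E_2)$, Section 4 derives $(E_3)$, and Section 5 derives $(E_4)$. Section 6 concludes. Proofs are collected in the appendices.

**Notation:** We write $\langle\cdot,\cdot\rangle$ for the scalar product, $|\cdot|$ for the Euclidean norm, and $a_+=\max(a,0)$. A bar denotes the average over the $n$ units. A scalar added to a matrix stands for that multiple of the identity. *Almost every* refers to Lebesgue measure, and *stable* means stable in the sense of Lyapunov.

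## 2 Evidential learning and its averaged dynamics

Let $n,d\ge2$. The state $Y=(y_1,\dots,y_n)$ consists of $n$ *models* in $\mathbb R^d$. Given independent copies $x_t$ of a random input $x$, evidential learning performs the updates

$$y_i\leftarrow y_i+\eta_t\,\langle x_t,\,y_i-\bar y\rangle_+\,(x_t-y_i).\tag{1}$$

This is rule (15)–(16) of Jain & Wysotzki (2004). We assume $\eta_t\in[0,1]$, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

Throughout, the data are *symmetric*, meaning that $x$ and $-x$ have the same distribution. The covariance $\Sigma=\mathbb E\,xx^T$ is finite and positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $e_k$. The data also define a norm and a convex body,

$$N(u)=\mathbb E\,|\langle x,u\rangle|,\qquad K=\{y: N(\Sigma^{-1}y)\le1\}.$$

The *averaged dynamics* is

$$\dot y_i=F_i(Y):=\Sigma(y_i-\bar y)-N(y_i-\bar y)\,y_i.\tag{2}$$

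**Lemma 2.1**

1. *The expected increment in (1) is $\frac12\eta_tF_i(Y)$.*
2. *Solutions of (2) are bounded for $t\ge 0$, and $K^n$ is forward invariant.*
3. *For bounded data, almost surely on the event that (1) converges, its limit is an equilibrium of (2).*

**Proof:** Appendix A. □

The region $K^n$ contains all sufficiently small initial weights.

We say that the data are in *general position* if the $\lambda_k$ are distinct and $N$ is not constant on any segment parallel to some $e_k$. The second condition holds whenever the unit ball of $N$ is strictly convex, for instance if $x$ has a positive density. Finite data sets are covered by the next lemma.

**Lemma 2.2** *Let $p\ge d$. For almost every choice of $x_1,\dots,x_p\in\mathbb R^d$, the uniform distribution on $\{\pm x_1,\dots,\pm x_p\}$ is in general position.*

**Proof:** Appendix A. □

A unit with $y_i=\bar y$ has evidence zero for every input, and we call it *silent*. States in which all units are silent are the *trivial* equilibria. The *centers* of an equilibrium are the distinct models of its non-silent units. A center is *shared* if it is the model of at least two units.

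## 3 Analysis for symmetric data

In this section the data are in general position.

### 3.1 Levels and gaps

Consider a non-trivial equilibrium with mean $b=\bar y$ and centers $c_1,\dots,c_m$ of multiplicities $n_j$. We call $D_j=N(c_j-b)>0$ the *level* of $c_j$ and put $v_j=(c_j-b)/D_j$. The equilibrium condition reads $c_j=\Sigma v_j$. Hence

$$(\Sigma-D_j)v_j=b,\qquad N(v_j)=1,\qquad \sum_j n_jD_jv_j=0.\tag{3}$$

A *gap* is a closed interval whose endpoints are consecutive distinct levels. Let $A$ be the set of indices $k$ with $b_k:=\langle b,e_k\rangle\ne0$.

**Lemma 3.1 (Interlacing)**

1. *For $k\in A$, the eigenvalue $\lambda_k$ lies in the interior of a gap $I_k$, and these gaps are distinct. For $k\notin A$ put $I_k=\{\lambda_k\}$.*
2. *A level carries at most two centers. If it carries two, it equals $\lambda_k$ for some $k\notin A$.*
3. *Let $\langle g,u\rangle\le N(u)$ for all $u$. Then the eigenvalues of $\Sigma-bg^T$ are real and can be numbered so that $\mu_k\in I_k$. For $k\in A$, the value $\mu_k$ is not a level that carries two centers.*

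**Proof:** Appendix A. □

The intervals $I_k$ do not depend on $g$. They therefore constrain all centers at once, whatever the shape of the norm.

### 3.2 $(E_1)$ Bounded capacity

**Proposition 3.1 (Bounded capacity)** *Every equilibrium of (2) has at most $2d$ centers. For every $n\ge2d$ some equilibrium has exactly $2d$.*

**Proof:** Appendix A. □

**Corollary 3.1** *For bounded data, almost surely on the event that (1) converges, the limit has at most $2d$ distinct models other than their mean.*

**Proof:** Combine Lemma 2.1(3) and Prop. 3.1. □

### 3.3 $(E_2)$ Merging

Stability removes the dependence on $d$ once there are many units. Call an equilibrium *regular* if $N$ is differentiable at every $y_i-\bar y$. If $x$ has a density, this just means that no unit is silent. The *poles* of the data are

$$\pm y_*,\qquad y_*=\lambda_1e_1/N(e_1).$$

**Proposition 3.2 (Merging)**

1. *A stable regular equilibrium has at most two shared centers.*
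2. *For every $\varepsilon>0$ there is an $n_0$, depending only on $\varepsilon$ and the data, such that the following holds for $n\ge n_0$. Every stable regular equilibrium lies in the plane spanned by $e_1,e_2$ and has at most four centers. Exactly two are shared, and they lie within $\varepsilon$ of $y_*$ and $-y_*$.*

**Proof:** Appendix A. □

Thus in a large network at such an equilibrium, all but at most two units learn one of only two models. These two models describe the first principal axis of the data.

## 4 Analysis for elliptical data

We call the data *elliptical* if $N(u)=\kappa\sqrt{u^T\Sigma u}$ for some $\kappa>0$. This includes all linear images of rotation-invariant distributions. For Gaussian data $\kappa=\sqrt{2/\pi}$.

### 4.1 Convergence

In the coordinates $z_i=\kappa\Sigma^{-1/2}y_i$, the body $K$ is the unit ball and (2) becomes

$$\dot z_i=G_i-|G_i|\,z_i,\qquad G_i=\Sigma(z_i-\bar z).\tag{4}$$

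Here $G_i$ is the gradient with respect to $z_i$ of

$$V=\tfrac12\sum_i(z_i-\bar z)^T\Sigma(z_i-\bar z),$$

which is proportional to the scatter $\sum|y_i-\bar y|^2$. The next two lemmas allow repeated eigenvalues.

**Lemma 4.1** *Along every solution of (4) with all $|z_i(0)|\le1$, the function $V$ is non-decreasing, and the solution converges to an equilibrium.*

**Proof:** Appendix B. □

At a non-trivial equilibrium put $D_i=|G_i|$. For a non-silent unit this is its level, and $|z_i|=1$. Let $T_i=z_i^\perp$ for non-silent units and $T_i=\mathbb R^d$ for silent ones. On $T=\prod_i T_i$ define

$$H(\zeta)=\sum_i(\zeta_i-\bar\zeta)^T\Sigma(\zeta_i-\bar\zeta)-\sum_iD_i|\zeta_i|^2.$$

We call the equilibrium a *saddle* if $H$ takes a positive value on $T$. A non-trivial equilibrium with a silent unit is a saddle, as one sees by moving that unit alone.

The vector field is not differentiable at silent units. We therefore prove directly that saddles are avoided, using an invariant cone as in stable manifold theory. The lemma also allows a perturbation, which Section 5 needs.

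**Lemma 4.2** *Every saddle is the center of an open ball $U$ with the following property. If a linear vector field of sufficiently small norm (possibly zero) is added to (4), then the initial states whose solutions eventually stay in $U$ form a null set.*

**Proof:** Appendix B. □

### 4.2 $(E_3)$ The parity law

**Lemma 4.3** *Let the $\lambda_k$ be distinct. A non-trivial equilibrium of (4) that is not a saddle has no silent units and is of one of two types.*

- *(a) Its centers are $z=\pm e_1$, and $|\bar z|\le1-\lambda_2/\lambda_1$.*
- *(b) The number $n$ is odd, $\lambda_2/\lambda_1>1-1/n$, and there are three centers. They lie in the span of $e_1,e_2$ and have multiplicities $1,\frac{n-1}2,\frac{n-1}2$.*

**Proof:** Appendix B. □

For odd $n$, type (a) has $|\bar z|\ge1/n$. So the two types never occur for the same parameters, and the number of surviving models is determined by $n$ and $\lambda_2/\lambda_1$.

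**Proposition 4.1 (Parity law)** *Let the data be elliptical with distinct eigenvalues. Every solution of (2) in $K^n$ converges. For almost every initial state in $K^n$ the limit is as follows.*

1. *If $n$ is odd and $\lambda_2/\lambda_1>1-1/n$, it has exactly three distinct models, with multiplicities $1,\frac{n-1}2,\frac{n-1}2$.*
2. *In all other cases it has exactly two distinct models, the poles $\pm\sqrt{\lambda_1}\,e_1/\kappa$.*

**Proof:** Lemma 4.1 gives convergence. Since $V$ is non-decreasing, a non-trivial initial state has a non-trivial limit. Countably many of the balls from Lemma 4.2 cover all saddles, so almost no solution converges to a saddle. Now apply Lemma 4.3. □

## 5 Evidential learning without convergence

For data that are not elliptical, $\Sigma$ and $N$ can have different axes. With an odd number of units this can prevent the models from settling, which is property $(E_4)$.

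**Proposition 5.1 (Failure of convergence)** *For every odd $n\ge3$ there are bounded symmetric data in $\mathbb R^2$, in general position, such that for almost every initial state in $K^n$ the solution of (2) has no limit.*

**Proof:** Appendix C. □

The obstruction also affects the original algorithm, which draws its inputs uniformly from a finite set.

**Proposition 5.2** *For every odd $n\ge3$ there are a finite symmetric data set in $\mathbb R^2$ in general position, a non-empty open set of initial states, and a constant $C$ with the following property. From each of these states, the iteration (1) converges with probability at most $C\sum_t\eta_t^2$.*

**Proof:** Appendix C. □

## 6 Conclusion

On symmetric data in general position, the number of centers that evidential learning can hold is bounded by the dimension, regardless of the number of units or clusters. Stable regular equilibria of large networks have at most four centers. For elliptical data the averaged dynamics, started in $K^n$, almost always leaves two or three, according to an exact parity law. In general the rule need not converge.

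Our results do not cover data without central symmetry, and $(E_2)$ and $(E_3)$ concern only the averaged dynamics. We do not know whether the bound four in Prop. 3.2 can be lowered to three, or whether Prop. 4.1 extends to almost all initial states outside $K^n$.

## A Proofs of Sections 2 and 3

**Proof of Lemma 2.1:**
(1) Write $a_+=(a+|a|)/2$. Symmetry gives $\mathbb E\langle x,u\rangle_+x=\frac12\Sigma u$ and $\mathbb E\langle x,u\rangle_+=\frac12N(u)$.

(2) The field $F$ is locally Lipschitz. With $u_i=y_i-\bar y$ we have $\dot y_i=N(u_i)(p_i-y_i)$, where $p_i=\Sigma u_i/N(u_i)\in K$, and $p_i=0$ if $u_i=0$. By variation of constants, $y_i(t)$ lies in the convex hull of $y_i(0)$ and $K$.

(3) Write $Y_{t+1}-Y_t=\eta_t(\frac12F(Y_t)+M_t)$. The $M_t$ are martingale differences that are bounded while $Y_t$ stays in a given ball. By stopping at the exits from larger and larger balls, we see that $\sum\eta_tM_t$ converges almost surely on the event that $(Y_t)$ is bounded. If $Y_t\to Y$, then $\sum\eta_tF(Y_t)$ converges too. Since $\sum\eta_t=\infty$, this forces $F(Y)=0$. □

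**Proof of Lemma 2.2:**
Suppose $N$ is constant on a segment parallel to $e_k$. On a subsegment no $\langle x_l,\cdot\rangle$ changes sign. Differentiating along it gives $\langle s,e_k\rangle=0$ for some signed sum $s=\sum_l\pm x_l$. Then

$$\det[s,\Sigma s,\dots,\Sigma^{d-1}s]=0.$$

This determinant also vanishes if $\Sigma$ has a repeated eigenvalue. For each choice of signs it is a polynomial in $x_1,\dots,x_p$. It is not the zero polynomial: take $x_l$ to be $l$ times the $l$-th standard basis vector for $l\le d$, and $x_l=0$ otherwise. □

**Proof of Lemma 3.1:**
(1) Let $k\in A$. By (3), $(\lambda_k-D_j)\langle v_j,e_k\rangle=b_k\ne0$, so $\lambda_k$ is not a level. The last equation in (3) then says that $\lambda_k$ is a zero of

$$\mu\mapsto\sum_j\frac{n_jD_j}{\mu-D_j}.$$

This function has no zero below the lowest level or above the highest level. It is strictly decreasing inside each gap. The assertion follows.

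(2) Put

$$v(\mu)=\sum_{k\in A}\frac{b_k}{\lambda_k-\mu}\,e_k.$$

If a level $D$ is not an eigenvalue of $\Sigma$, it carries a single center, with $v_j=v(D)$.

Now let $D=\lambda_k$, so that $k\notin A$. The centers of this level have $v_j=v(D)+t_je_k$, and all other $v_j$ are orthogonal to $e_k$. By (3), $\sum n_jt_j=0$ over the centers of this level. The convex function $t\mapsto N(v(D)+te_k)$ is constant on no interval, so it takes the value $1$ at most twice. If there is one center, then $t_j=0$. If there are two, their $t_j$ have opposite signs and $N(v(D))<1$.

This proves (2). It also shows that $N(v(D))\le1$ at every level, with strict inequality if the level carries two centers.

(3) For $0\le r\le1$ we have

$$\det(\Sigma-rbg^T-\mu)=P_r(\mu)\prod_{k\notin A}(\lambda_k-\mu),$$

where

$$P_r(\mu)=\bigl(1-r\langle g,v(\mu)\rangle\bigr)\prod_{k\in A}(\lambda_k-\mu)$$

is a polynomial of degree $|A|$ with leading coefficient $\pm1$. For $r<1$ the first factor of $P_r$ is positive at every level. Hence $P_r$ has opposite signs at the two ends of each gap $I_k$, $k\in A$. It therefore has exactly one root in each of these gaps and no other roots. Now let $r\to1$. At a level carrying two centers the first factor remains positive, so $P_1$ does not vanish there. □

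**Proof of Proposition 3.1:**
Choose $g_j$ with $\langle g_j,\cdot\rangle\le N$ and $\langle g_j,v_j\rangle=1$, and put $M_j=\Sigma-bg_j^T$. By (3), $M_jv_j=D_jv_j$. So by Lemma 3.1 every level lies in some $I_k$.

If $D_j=\lambda_k$, assign the center $c_j$ to the index $k$, which is not in $A$. Otherwise $c_j$ is the only center of its level, and this level is an endpoint of a gap $I_k$ with $k\in A$. Assign $c_j$ to such a $k$. Each index receives at most two centers, so $m\le2d$.

For equality, place one unit at each of the points $\pm\lambda_ke_k/N(e_k)$ and all remaining units at the origin. □

**Proof of Proposition 3.2:**
At a regular equilibrium $F$ is differentiable, and $g_j=\nabla N(v_j)$. For a unit $i$ at the center $c_j$ the linearization is

$$\dot\xi_i=J_j\xi_i-(\Sigma-c_jg_j^T)\bar\xi,\qquad J_j=\Sigma-D_j-c_jg_j^T.$$

By Lyapunov's instability theorem, stability implies that it has no eigenvalue with positive real part.

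We have $J_j=M_j-D_j-D_jv_jg_j^T$ and $(M_j-D_j)v_j=0$. Thus $J_j$ and $M_j-D_j$ induce the same map on $\mathbb R^d/\mathbb Rv_j$. Let $\mu_j^*$ be the largest eigenvalue of $M_j$. If $\mu_j^*>D_j$, then $J_j$ has a positive eigenvalue. Put $\ell=\max_k\min I_k$. By Lemma 3.1, $\mu_j^*\ge\ell$.

(1) Let $c_j$ be shared. Opposite perturbations of two of its units show that the eigenvalues of $J_j$ belong to the linearization. Hence $D_j\ge\mu_j^*\ge\ell$.

A level above $\ell$ must be the right endpoint of a gap $I_k$ whose left endpoint is at most $\ell$. There is at most one such gap. Its right endpoint is not of the form $\lambda_l$ with $l\notin A$, by the definition of $\ell$. So at most one center has level above $\ell$.

If three centers have level at least $\ell$, then two of them have level $\ell$, and $\ell$ is the left endpoint of that gap. By Lemma 3.1(3), $\mu_j^*>\ell$ for these two centers, so neither is shared. In every case at most two centers are shared.

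(2) Consider any sequence of stable regular equilibria with $n\to\infty$. It suffices to verify the conclusion far along a subsequence. We may assume that $m$ is constant and that each center is always shared or never shared. We may also assume that the bounded quantities $b,c_j,v_j,g_j,D_j$ and $p_j=n_j/n$ converge.

Perturbations that agree on the units of each center form an invariant subspace. On it the linearization is the block matrix with blocks

$$\delta_{jl}J_j-p_l(\Sigma-c_jg_j^T).$$

Its limit has no eigenvalue with positive real part. If $c_l$ is not shared, then $p_l\to0$, and block column $l$ of the limit contains only $J_l$. Together with part (1), this shows that in the limit $\mu_j^*\le D_j$ for every $j$.

Next, $\ell\ge\lambda_2$. This is clear if $1\notin A$ or $2\notin A$, and otherwise $I_1$ lies to the right of $I_2$. So all limiting levels are at least $\lambda_2$. Far along the sequence, every level therefore exceeds every $\lambda_k$ with $k\ge3$. Such $k$ are not in $A$, and all $v_j$ are orthogonal to $e_k$. Only the indices $1$ and $2$ receive centers in the preceding proof, so $m\le4$.

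In the limit we have $\sum p_jD_jv_j=0$ and $\sum p_j=1$, with at most two $p_j$ nonzero. Hence exactly two are nonzero, and their vectors satisfy $v_-=-v_+$. Subtracting their equations in (3) gives

$$\Sigma v_+=\tfrac12(D_++D_-)v_+.$$

If this eigenvalue were $\lambda_2$, we would have $D_\pm=\lambda_2$ and $b=0$. Then $\mu^*_\pm=\lambda_1>D_\pm$, a contradiction. So the eigenvalue is $\lambda_1$, and the shared centers tend to $\pm y_*$. □

## B Proofs of Section 4

**Proof of Lemma 4.1:**
Put $h_i=|G_i|^2-|G_i|\langle G_i,z_i\rangle$. For $|z_i|\le1$ we have

$$\dot V=\sum_i h_i,\qquad|\dot z_i|^2\le2h_i,\qquad|G_i|^2-\langle G_i,z_i\rangle^2\le2h_i.$$

So $V$ increases to a limit $V_*$. If it reaches $V_*$, the solution is constant from then on.

Otherwise lift $z_i$ to the point $(z_i,\sqrt{1-|z_i|^2})$ of the sphere $S^d$. Regard $V$ as an analytic function on $(S^d)^n$ that ignores the added coordinates. Its Riemannian gradient has squared length $\sum_i(|G_i|^2-\langle G_i,z_i\rangle^2)$. With $Z=(z_1,\dots,z_n)$ this gives

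$$\dot V\ge\tfrac12|\dot Z|\,|\operatorname{grad}V|.$$

We conclude as in Absil, Mahony, & Andrews (2005). By the gradient inequality of Łojasiewicz (1965) and compactness, there are $c>0$ and $\theta\in(0,1)$ such that $|\operatorname{grad}V|\ge c|V_*-V|^\theta$ wherever $|V_*-V|$ is small. For large $t$, therefore,

$$-\frac{d}{dt}(V_*-V)^{1-\theta}\ge\frac{c(1-\theta)}2|\dot Z|.$$

The solution has finite length, so it converges, and its limit is an equilibrium. □

**Proof of Lemma 4.2:**
Let $Z^*$ be the saddle. Its mean is also the mean of its non-silent models, which are unit vectors and not all equal. Thus $|\bar z^*|<1$.

Let $Z,Z'$ be two solutions that stay in the closure of $U$. Put

$$\delta=Z'-Z,\qquad\gamma_i=\Sigma(\delta_i-\bar\delta),\qquad\Delta_i=|G_i(Z')|-|G_i(Z)|.$$

We write $o(\delta)$ for terms bounded by an arbitrarily small multiple of $|\delta|$ when $U$ and the added field are small. Then

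$$\dot\delta_i=\gamma_i-D_i\delta_i-\Delta_iz_i^*+o(\delta).$$

For units that are non-silent at $Z^*$ we have $\Delta_i=\langle z_i^*,\gamma_i\rangle+o(\delta)$. For silent units we have $D_i=0$, $z_i^*=\bar z^*$ and $|\Delta_i|\le|\gamma_i|$.

Split $\delta=\zeta+\nu$ with $\zeta\in T$ and $\nu\perp T$. Let $W$ be the symmetric operator on $T$ that represents $H$. The equations become

$$\dot\nu_i=-D_i\nu_i+o(\delta),\qquad\dot\zeta=W\zeta+r+O(|\nu|)+o(\delta),\qquad|r|\le|\bar z^*|\,|W\zeta|.$$

Here $\nu_i=0$ for silent units. Define the symmetric operator $B$ by

$$\langle\delta,B\delta\rangle=H(\zeta)-\Lambda|\nu|^2.$$

Since $|\bar z^*|<1$, for a sufficiently large fixed $\Lambda$ there are $c,C>0$ such that

$$\frac d{dt}\langle\delta,B\delta\rangle\ge c|B\delta|^2-\rho|\delta|^2,\qquad|\dot\delta|\le C|B\delta|+\rho|\delta|,$$

where $\rho$ can be made as small as we wish.

Let $\sigma$ be the smallest positive eigenvalue of $B$, so that $|B\delta|^2\ge\sigma\langle\delta,B\delta\rangle$. For $0<\alpha<\sigma$ put $\Phi(\delta)=\langle\delta,B\delta\rangle-\alpha|\delta|^2$. While $\Phi>0$ we have $|B\delta|^2\ge\sigma\alpha|\delta|^2$, and hence

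$$\dot\Phi\ge\Bigl(c-2C\sqrt{\alpha/\sigma}-\frac{(1+2\alpha)\rho}{\sigma\alpha}\Bigr)|B\delta|^2\ge\frac{c\sigma}2\,\Phi,$$

if first $\alpha$ and then $\rho$ are chosen small. Since $\delta$ is bounded, it follows that $\Phi(\delta(0))\le0$.

Consequently, the closed set of states whose solutions stay in the closure of $U$ meets each line parallel to a fixed $\sigma$-eigenvector at most once. It is null by Fubini's theorem. Its preimages under the flow at integer times are null as well, because the backward flow is locally Lipschitz where it is defined. □

**Proof of Lemma 4.3:**
There are no silent units, and $H\le0$ on $T$. With $\beta=\Sigma\bar z$ the equilibrium conditions are

$$(\Sigma-D_i)z_i=\beta,\qquad|z_i|=1.$$

*Step 1: pairs of units.* Let $i\ne j$ and $\mu=(D_i+D_j)/2$. We claim that

$$\Sigma-\mu\ \text{ is non-positive on }(z_i+z_j)^\perp.\tag{5}$$

For $w\perp z_i,z_j$, moving the two units by $w$ and $-w$ gives $w^T(\Sigma-\mu)w\le0$. The space $(z_i+z_j)^\perp$ is spanned by these $w$ together with $z_i-z_j$. Moreover,

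$$(\Sigma-\mu)(z_i-z_j)=\tfrac12(D_i-D_j)(z_i+z_j),$$

so $z_i-z_j$ lies in the kernel of the restricted form. This proves (5). By the min-max principle,

$$D_i+D_j\ge2\lambda_2.\tag{6}$$

*Step 2: reduction to the plane.* Let $z^{(k)}\in\mathbb R^n$ be the vector of the $e_k$-coordinates of the $z_i$. Then $H(\zeta)=\sum_kH_k(\zeta^{(k)})$, where

$$H_k(f)=\lambda_k\sum_i(f_i-\bar f)^2-\sum_iD_if_i^2.$$

The vector $z^{(k)}$ lies in the kernel of $H_k$. If $z^{(l)}\ne0$, it is therefore non-constant, and $H_k(z^{(l)})>0$ for $k<l$. In that case $z^{(k)}\neq0$, since otherwise $\zeta_i=z_i^{(l)}e_k$ would be a tangent vector with $H>0$. So the indices with $z^{(k)}\ne0$ form an initial segment.

Suppose $z^{(3)}\ne0$, and number the units so that $D_1\le D_2\le\cdots$. Note that $H_k(f)\le\sum_i(\lambda_k-D_i)f_i^2$. From $H_3(z^{(3)})=0$ we get $D_1\le\lambda_3$. The form $H_2$ is non-negative on the two-dimensional span of $z^{(2)}$ and $z^{(3)}$. A nonzero vector of this span with first entry zero gives $D_2\le\lambda_2$. This contradicts (6).

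If only $z^{(1)}$ is nonzero, the centers are $\pm e_1$. If also $\bar z\ne0$, then the majority contains at least two units, and their level is $\lambda_1(1-|\bar z|)$. So (6) gives type (a).

It remains to treat $z_i=(a_i,s_i)$ with both coordinate vectors nonzero. Put $\gamma=\lambda_1-\lambda_2$. After reflections we may assume $\beta_1,\beta_2\ge0$, and

$$(\lambda_1-D_i)a_i=\beta_1=\lambda_1\bar a,\qquad(\lambda_2-D_i)s_i=\beta_2=\lambda_2\bar s.$$

For type (b) we must show that the multiplicities are $1,p,p$ and that $n\gamma<\lambda_1$.

*Step 3: the case $\beta_2=0$.* The units off the first axis have level $\lambda_2$. They lie at $(a,\pm s)$, where $a=\beta_1/\gamma$ and $s>0$, with equally many at each point. By (5) neither point is shared, because $\Sigma-\lambda_2$ takes the value $\gamma s^2>0$ on $(-s,a)$. Also $a>0$, since for an antipodal pair (5) would give $\lambda_1\le\lambda_2$.

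Let $p$ units lie at $e_1$ and $q$ units at $-e_1$. Their levels are $\lambda_1\mp\gamma a$, and

$$2a+p-q=n\gamma a/\lambda_1.$$

If $q=0$, the left side is at least $na$, which is impossible. If $p=0$, then $q=1$, $n=3$ and $3\gamma/\lambda_1=2-1/a<1$. This is type (b).

If $p,q\ge1$, move the unit at $(a,\pm s)$ by $(\mp s,a)$, and move one unit at $\pm e_1$ by $-a(1\pm a)e_2$. These four vectors sum to zero, and

$$H=2\gamma s^2-\gamma a^2\bigl[(1-a)(1+a)^2+(1+a)(1-a)^2\bigr]=2\gamma s^4>0.$$

This is a contradiction.

*Step 4: the case $\beta_2>0$.* Now all $s_i\ne0$, and $s_i>0$ exactly when $D_i<\lambda_2$. By (6) and $\bar s>0$, exactly one unit has $s_i>0$, say unit 1, and

$$s_1>\sum_{i>1}|s_i|.\tag{7}$$

Suppose $\beta_1=0$. Then $z_1=e_2$. By (7) all other units have $a_i\ne0$, and hence level $\lambda_1$. They lie at two points $(\pm a,-\beta_2/\gamma)$, with equally many at each. Moving unit 1 alone by $e_1$ gives $\lambda_1(1-1/n)\le D_1<\lambda_2$. This is type (b).

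Suppose $\beta_1>0$. Then $s_i$ determines $z_i$ and is a root of

$$\beta_1^2s^2+(s^2-1)(\gamma s+\beta_2)^2=0.$$

The four roots sum to $-2\beta_2/\gamma<0$. By (7) they cannot all occur, so there are at most three centers. By Lemma 3.1(1), some level lies in $(\lambda_2,\lambda_1)$ and some level exceeds $\lambda_1$. Let units 2 and 3 represent these two centers, with multiplicities $p$ and $q$. Using $|s_i|=\beta_2/(D_i-\lambda_2)$ and (7), we obtain

$$|s_3|<|s_2|<s_1/p,\qquad0<a_1<a_2<-a_3.$$

Since $n\bar a=a_1+pa_2-q|a_3|>0$, we have $q\le p$.

If $q=p$, then $n\bar a<a_1$. On the other hand $\lambda_1\bar a=(\lambda_1-D_1)a_1>\gamma a_1$. Hence $n\gamma<\lambda_1$, which is type (b).

Finally let $q<p$, so that $p\ge2$. Put $t_i=s_i^2/a_i^2$ and use the tangent vector $\zeta_i=(-a_it_i,\,s_i)$. Its second coordinates contribute nothing to $H$. With sums over all units,

$$H(\zeta)=\beta_1\Bigl(\sum a_it_i^2-\frac{(\sum a_it_i)^2}{\sum a_i}\Bigr)=\frac{\beta_1}{n\bar a}\sum_{i<j}a_ia_j(t_i-t_j)^2.$$

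Collecting the three centers, we find that $H(\zeta)$ has the sign of

$$\frac{(1-\theta)^2}{q|a_3|}-\frac1{pa_2}-\frac{\theta^2}{a_1},\qquad\theta=\frac{t_2-t_3}{t_1-t_3}.\tag{8}$$

Put $R=\sqrt{p^2-s_1^2}$. From $|s_2|<s_1/p$ we get $pa_2>R$ and $0<\theta<t_2/t_1<a_1^2/R^2$. Thus $1-\theta>(p^2-1)/R^2$. As $q|a_3|\le p-1$, $R\le p$ and $a_1\le1$, the expression (8) exceeds

$$\frac{(p-1)(p+1)^2-R^3-a_1^3}{R^4}\ge\frac{(p-2)(p+1)}{R^4}\ge0.$$

So $H(\zeta)>0$, a contradiction. □

## C Proofs of Section 5

**Proof of Proposition 5.1:**

*The data.* For small $\tau,\varepsilon>0$, to be chosen in this order, put

$$Q=\begin{pmatrix}1&0\\0&\tau\end{pmatrix},\qquad\Sigma_\varepsilon=\begin{pmatrix}1&\varepsilon\\\varepsilon&1\end{pmatrix},\qquad M=Q^{-1}\Sigma_\varepsilon Q^{-1}.$$

For a unit vector $\omega$ let $\varrho(\omega)=(\omega^TM^{-1}\omega)^{-2}$. Draw $\omega$ from the circle with density proportional to $1/\varrho$, and set $x=\varrho(\omega)Q\omega$. These data are bounded and symmetric.

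The norm $N(u)$ is proportional to $\int|\langle\omega,Qu\rangle|\,d\omega$, and hence to $|Qu|$. In polar coordinates, $\int\varrho\,\omega\omega^Td\omega$ is proportional to the second moment matrix of the solid ellipse $\{w:w^TM^{-1}w\le1\}$, and hence to $M$. So $\Sigma$ is proportional to $\Sigma_\varepsilon$, and the data are in general position.

Rescale space and time to remove the two constants, and put $z_i=Qy_i$ and $w_i=z_i-\bar z$. Then (2) becomes

$$\dot z_i=Sw_i-|w_i|z_i,\qquad S=Q\Sigma_\varepsilon Q^{-1}=I+O(\varepsilon),\tag{9}$$

and $K=\{z:|S^{-1}z|\le1\}$. This is system (4) with $\Sigma=I$, plus a small linear field.

*The unperturbed equilibria.* For $S=I$ consider the compact set

$$\mathcal P=\{Z:\ |z_i|=1\text{ for all }i,\ \bar z=0\}.$$

It is non-empty for $n\ge3$. Every non-trivial equilibrium outside $\mathcal P$ is a saddle. Indeed, if it has no silent unit, then $\bar z\neq0$ and $(1-D_i)z_i=\bar z$, so $z_i=\pm\bar z/|\bar z|$. Moving two units of the majority by opposite unit vectors perpendicular to $\bar z$ gives $H=2|\bar z|>0$.

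*No equilibria near $\mathcal P$.* At any equilibrium of (2), put $u_i=y_i-\bar y$ and $\Gamma=\sum u_iu_i^T$. We have $\sum N(u_i)y_i=\Sigma\sum u_i=0$. Therefore

$$\Sigma\Gamma=\sum_iN(u_i)\,y_iu_i^T=\sum_iN(u_i)\,y_iy_i^T$$

is symmetric. For $\varepsilon\ne0$ this forces $\Gamma_{11}=\Gamma_{22}$, that is,

$$\sum_iw_{i2}^2=\tau^2\sum_iw_{i1}^2.\tag{10}$$

An odd number of terms $\pm1$ cannot sum to zero. So the left side of (10) is positive on $\mathcal P$. Fix $\tau$ so small that it exceeds the right side throughout $\mathcal P$, and hence on an open neighborhood $O$ of $\mathcal P$. For every $\varepsilon\neq0$, system (9) has no equilibrium in $O$.

*Trivial equilibria repel.* With $V=\frac12\sum|w_i|^2$ we have

$$\dot V=\sum_i|w_i|\bigl(|w_i|-\langle w_i,\bar z\rangle\bigr)-\sum_i|w_i|^3+O(\varepsilon)V.$$

For $|\bar z|\le1$ each term of the first sum is non-negative. It vanishes only if $w_i$ is a non-negative multiple of $\bar z$. Since $\sum w_i=0$, all terms vanish only if $V=0$. By compactness and homogeneity, the first sum is at least a positive constant times $V$.

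On $K^n$ we have $|\bar z|\le1+O(\varepsilon)$. Hence there are $c,V_0>0$ such that, for all small $\varepsilon$,

$$\dot V\ge cV\quad\text{on }K^n\cap\{V\le V_0\}.$$

So no non-trivial solution in $K^n$ has a limit with $V<V_0$.

*Conclusion.* The unperturbed equilibria outside $O\cup\{V<V_0\}$ form a compact set of saddles. Cover it by finitely many balls from Lemma 4.2. By compactness, for small $\varepsilon$ every equilibrium of (9) in $K^n$ lies in $O$, in $\{V<V_0\}$, or in one of these balls. Therefore every non-trivial convergent solution in $K^n$ eventually stays in one of the balls. By Lemma 4.2, the initial states of such solutions form a null set. □

**Proof of Proposition 5.2:**
Keep the preceding notation and put $r_i=|z_i|^2-1$. For $S=I$, expansion near $\mathcal P$ gives, up to terms of second order in $(r,\bar z)$,

$$\dot r_i=-r_i,\qquad\dot{\bar z}=-\Bigl(I-\frac1n\sum_iz_iz_i^T\Bigr)\bar z-\frac1{2n}\sum_ir_iz_i.$$

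Since $n$ is odd, no state in $\mathcal P$ is collinear. So the matrix in parentheses is uniformly positive definite near $\mathcal P$. For large $\Lambda$ and small $\Psi_0$, the polynomial

$$\Psi=|\bar z|^2+\Lambda\sum_i r_i^2$$

therefore satisfies $\dot\Psi\le-c\Psi$ on the compact set $\mathcal C=\{\Psi\le\Psi_0\}$, for some $c>0$. We may assume $\mathcal C\subset O$.

For small $\varepsilon>0$, system (9) thus has two properties:

- It has no equilibrium in $\mathcal C$.
- It satisfies $\dot\Psi<0$ on $\{\Psi_0/2\le\Psi\le\Psi_0\}$.

Both persist under perturbations of the vector field that are uniformly small on $\mathcal C$. Replace the data by a large symmetrized sample, moved slightly into general position by Lemma 2.2. By the law of large numbers the sample can be chosen to approximate $\Sigma$ and $N$ as closely as needed. So both properties hold for a finite data set.

Start (1) in the open set $\{\Psi<\Psi_0/2\}$, and stop it when it first leaves $\mathcal C$. The function $\chi=(\Psi-\Psi_0/2)_+^2$ has a locally Lipschitz gradient, and $\langle\nabla\chi,F\rangle\le0$ on $\mathcal C$. By Taylor's formula there is a constant $C'$ such that, before stopping,

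$$\mathbb E\bigl[\chi(Y_{t+1})\mid Y_t\bigr]\le\chi(Y_t)+C'\eta_t^2.$$

For the stopped process, $\chi(Y_t)+C'\sum_{s\ge t}\eta_s^2$ is thus a non-negative supermartingale. By the maximal inequality, the probability of ever leaving $\mathcal C$ is at most $4C'\Psi_0^{-2}\sum_t\eta_t^2$. Since $\mathcal C$ contains no equilibrium, Lemma 2.1(3) shows that iterates remaining in $\mathcal C$ almost surely do not converge. □
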